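# Exact Local Minimization in Time O\*(1.619^m) for Quadratic Programs with at Most Two Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic algorithm is given for minimizing a quadratic function that is bounded below on a polyhedron defined by $m$ inequalities, all data being rational. If the Hessian has at most two negative eigenvalues, the algorithm terminates with an exact local minimizer after $\varphi^m L^{O(1)}$ bit operations, where $\varphi=(1+\sqrt5)/2$ and $L$ is the input length. If it has at most one negative eigenvalue, the point found is a global minimizer. For $n$ variables restricted only by lower and upper bounds, $\varphi^m$ can be replaced by $5^{n/2}$. Both tasks are NP-hard, and enumeration of active sets gives the factors $2^m$ and $3^n$. No nondegeneracy is assumed. The algorithm rests on a cutting plane that remains valid on faces where the objective function is not convex.

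AMS Subject Classification: 90C20, 90C26, 68Q25

Key Words: Quadratic programming, negative curvature, exact algorithms, finite termination.

## 1. Introduction

Best and Ritter [4] proved that their method of conjugate directions reaches a stationary point of a quadratic program in finitely many steps. They assume linearly independent active gradients and a bounded level set. Their argument limits the number of steps only through the number of active sets, which can be $2^m$ for $m$ constraints. The final point need not be a local minimizer.

A polynomial bound cannot be expected in general. Finding a stationary point is CLS-complete [6], and finding a local minimizer is NP-hard [1]. Active set methods that change one constraint at a time can need exponentially many steps under every pivot rule [3]. The point at which the difficulty begins is also known. With one negative eigenvalue, global minimization is NP-hard [16], but Kontogiannis, Pagourtzis and Panageas [12] find a local minimizer in polynomial time. They show that with two negative eigenvalues stationary points are already CLS-complete and local minimizers NP-hard, even on a box.

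For these first hard cases the best deterministic bound in terms of $m$ that we know of is that of enumeration: $2^m$, or $3^n$ for a box in $n$ variables (see e.g. [11]), times a polynomial. The upper bound theorem [14] reduces the count if $n$ is much smaller than $m$ or the objective function is concave. It does not do so in general, since a simplex has $2^m-1$ faces. Splitting the problem into convex problems on faces does not suffice either. For even $n$ the form $\sum x_i^2-\frac2n(\sum x_i)^2$ has one negative eigenvalue, and the orthant has $\binom n{n/2}$ maximal faces on which it is convex.

In this paper the factors $2^m$ and $3^n$ are lowered to $\varphi^m<1.619^m$ and $5^{n/2}<2.237^n$. Within these bounds we obtain a local minimizer if there are at most two negative eigenvalues, and a global minimizer if there is at most one. The data must be rational and the objective function bounded below on the feasible set. For this class the theorem of [4] thus receives a stronger conclusion and a smaller worst-case bound, without its independence assumption.

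Nothing is claimed for three or more negative eigenvalues. Nor do we claim to improve on random sampling in the manner of Aldous [2] when only a stationary point is wanted. That device shortens a local search to about the square root of the number of states. To deliver a local minimizer, however, it needs a test for local optimality, and this test is hard in general [15].

The main new step is Lemma 2. It allows the ellipsoid method to reach the optimal value on a nonconvex face, once a suitable half of the active constraints has been fixed. The cut in that lemma is analogous to Fitzpatrick's convex representation of a monotone set [7]. Describing a point by half of its active constraints is adapted from Seidel's proof of the upper bound theorem [18], and the selection of faces follows the covering technique of [8]. The scalar search that accommodates the second negative eigenvalue, including its exact final step, is adapted from [12], where the subproblems are convex.

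## 2. General description of the algorithm

The problem is to minimize
$$Q(x)=c'x+\tfrac12x'Cx\qquad\text{on}\qquad P=\{x\in E^n\mid a_i'x\le b_i,\ i=1,\dots,m\},$$
where $C$ is symmetric. A point $x_0\in P$ is given. All data, including $x_0$, are rational and have total encoding length $L$. We assume throughout that $Q$ is bounded below on $P$. This holds in particular if $\{x\in P\mid Q(x)\le Q(x_0)\}$ is bounded.

The constraints are divided into groups: $m_1$ single constraints and $m_2$ pairs, with $m=m_1+2m_2$. The two members of a pair must not be active together at any point of $P$. A lower bound and a larger upper bound on one variable form such a pair, and the choice $m_2=0$ is always allowed. Put
$$\varphi=\frac{1+\sqrt5}2,\qquad \Lambda=\varphi^{m_1}5^{m_2/2}\le\varphi^m .$$

Let $I(x)$ be the set of constraints active at $x$. For $I\subset\{1,\dots,m\}$ define
$$T_I=\{d\mid a_i'd=0,\ i\in I\},\qquad F_I=\{x\in P\mid a_i'x=b_i,\ i\in I\},$$
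$$X_I=\{x\in F_I\mid \nabla Q(x)\in\operatorname{span}\{a_i\mid i\in I\}\}.$$
As in [4], the points of the sets $X_I$ are called quasi-stationary. The function $Q$ is constant on each $X_I$, because for $x,y\in X_I$
$$Q(y)-Q(x)=\tfrac12(\nabla Q(x)+\nabla Q(y))'(y-x)=0 .$$
If $x$ is a local minimizer and $I=I(x)$, then all sufficiently short steps from $x$ along $T_I$ are feasible. Hence $x\in X_I$, and $C$ is positive semidefinite on $T_I$.

Suppose $C$ is not positive semidefinite. Symmetric Gaussian elimination gives in polynomial time a rational vector $e$ with $\gamma=-e'Ce>0$. Set
$$t(d)=-\frac{e'Cd}{\gamma},\qquad H=C+\frac{Ce\,e'C}{\gamma}.$$
Then $t(e)=1$ and
$$d'Cd=d'Hd-\gamma\,t(d)^2. \tag{2.1}$$
The subspace $\{d\mid t(d)=0\}$ consists of the directions conjugate to $e$. By Sylvester's law of inertia, $C$ has one negative eigenvalue fewer on this subspace than on $E^n$. A problem with two negative eigenvalues therefore has only one on each hyperplane $t(x)=\theta$. It will be enough to minimize globally on polynomially many of these hyperplanes.

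For the rest of this section let $C$ have exactly one negative eigenvalue. With $d_0=d-t(d)e$ we have $t(d_0)=0$ and $d'Hd=d_0'Cd_0\ge0$. Thus $H$ is positive semidefinite, and
$$\Gamma=\{d\mid \sqrt{d'Hd}<\sqrt\gamma\,t(d)\},\qquad \bar\Gamma=\{d\mid \sqrt{d'Hd}\le\sqrt\gamma\,t(d)\}$$
are convex cones. The cone $\Gamma$ is open and contains $e$. From (2.1) we get the classical facts (cf. [5])
$$d'Cd<0\iff d\in\Gamma\cup(-\Gamma),\qquad\quad d'C d\le 0\ \text{ for } d\in\bar\Gamma. \tag{2.2}$$
Replacing $e$ by $-e$ changes the signs of $t$, $\Gamma$ and $\bar\Gamma$, and leaves $H$ and $\gamma$ as they are.

We call a point $x$ of a set $F$ *maximal in $F$* if $(x+\Gamma)\cap F=\emptyset$. An optimal solution need not be maximal in $P$. It becomes maximal after at most half of its active constraints have been turned into equations.

**Lemma 1.**
Let $x\in P$ and $I=I(x)$, and let $C$ be positive semidefinite on $T_I$. After replacing $e$ by $-e$ if necessary, there is a set $J\subset I$ with $|J|\le|I|/2$ such that $x$ is maximal in $F_K$ whenever $J\subset K\subset I$.

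**Proof.**
The subspace $T_I$ does not meet the open convex set $\Gamma$. By separation there is a vector $p$ with $p'd=0$ on $T_I$ and $p'd>0$ on $\Gamma$. Write $p=\sum_{i\in I}\lambda_ia_i$. Reversing the signs of $e$, $p$ and the $\lambda_i$ together preserves these properties. We may therefore assume that $J=\{i\in I\mid\lambda_i<0\}$ has at most $|I|/2$ elements. If $J\subset K\subset I$ and $y\in F_K$, then
$$p'(y-x)=\sum_{i\in I\setminus K}\lambda_i(a_i'y-b_i)\le0 ,$$
so that $y-x\notin\Gamma$. ∎

Next suppose that a face containing an unknown maximal point $x$ has been chosen, and let $z$ be a trial point with $Q(z)>Q(x)$. For convex $Q$, the gradient at $z$ would separate $z$ from $x$. Here it may fail to do so. We therefore advance from $z$ within $\bar\Gamma$ almost as far as the face permits, and take the gradient there.

**Lemma 2.**
Let $x$ be maximal in $F$, let $z\in F$ and let $\eta\ge0$. Suppose $y\in F\cap(z+\bar\Gamma)$ satisfies
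$$t(y)\ge t(\tilde y)-\eta\qquad\text{for all }\tilde y\in F\cap(z+\bar\Gamma). \tag{2.3}$$
Then
$$\nabla Q(y)'(x-z)\le Q(x)-Q(z)+\tfrac12\gamma\eta^2 .$$

**Proof.**
Expansion of $Q(x)$ and $Q(z)$ about $y$ gives
$$\nabla Q(y)'(x-z)=Q(x)-Q(z)+\tfrac12(y-z)'C(y-z)-\tfrac12(x-y)'C(x-y).$$
By (2.2), $(y-z)'C(y-z)\le0$. It remains to show that $(x-y)'C(x-y)\ge-\gamma\eta^2$.

Assume $(x-y)'C(x-y)<0$. Since $x$ is maximal, $y-x\notin\Gamma$, and (2.2) gives $x-y\in\Gamma$. Consequently
$$x-z=(x-y)+(y-z)\in\bar\Gamma .$$
We may thus take $\tilde y=x$ in (2.3) and obtain $0<t(x-y)\le\eta$. The required inequality now follows from (2.1), because $H$ is positive semidefinite. ∎

Finally, we need a short list of faces that contains a suitable one. Call a set of constraints *admissible* if it contains at most one member of each pair. Every $I(x)$ with $x\in P$ is admissible. A *demand* $(J,I)$ consists of admissible sets $J\subset I$. Its *excess* is $|I|-2|J|$, and it is *served* by $K$ if $J\subset K\subset I$.

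**Lemma 3.**
In time $\Lambda\,(m+2)^{O(1)}$ one can construct deterministically a family $\mathcal K$ such that every demand of nonnegative excess is served by a member of $\mathcal K$.

**Proof.**
Consider a random admissible set $K$, chosen independently in each group. A single constraint is included with probability $\varphi^{-2}$. From a pair, each member is chosen with probability $1/(\sqrt5\varphi)$, and neither with the remaining probability $1/\sqrt5$. The table gives the probability that $J\subset K\subset I$ holds within one group.

| | group meets $J$ | group meets $I\setminus J$ | group misses $I$ |
|---|---|---|---|
| single | $\varphi^{-2}$ | $1$ | $\varphi^{-1}$ |
| pair | $\varphi^{-1}/\sqrt5$ | $\varphi/\sqrt5$ | $1/\sqrt5$ |

In both rows the entries are in the ratio $\varphi^{-1}:\varphi:1$.

Let $g=m_1+m_2$. Divide the groups into eight blocks of at most $r=\lceil g/8\rceil$ groups each. Let $\Lambda_l$ be the factor of $\Lambda$ contributed by block $l$. By the table, a demand of excess $k$ contained in this block is served by the part of $K$ in the block with probability $\pi_{lk}=\varphi^k/\Lambda_l$.

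For each $l$ and each $k$ for which such demands exist, build a family $\mathcal K_{lk}$ greedily. In each round, try all admissible subsets of the block, and add one that serves the largest number of these demands not yet served. By averaging, it serves at least the fraction $\pi_{lk}$ of them. The block has at most $5^r$ demands. Hence all are served in the end, and
$$|\mathcal K_{lk}|\le 1+\frac{r\ln5}{\pi_{lk}}\le(2g+1)\Lambda_l\,\varphi^{-k}.$$
There are at most $3^r$ admissible subsets, and therefore at most $3^r$ rounds. The work is a polynomial multiple of $3^r3^r5^r=45^r$. Since $\varphi^8>45$, we have $45^r\le45\varphi^g\le45\Lambda$.

Let $\mathcal K$ consist of all unions $K_1\cup\dots\cup K_8$ with $K_l\in\mathcal K_{lk_l}$ and $k_1+\dots+k_8\ge0$. Excess is additive over the blocks, so $\mathcal K$ serves every demand of nonnegative excess. There are at most $(2g+1)^8$ choices of $(k_1,\dots,k_8)$, and each contributes at most $(2g+1)^8\Lambda$ unions. ∎

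## 3. Detailed statement of the algorithm

We use the following known results.

* A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [9].
* Convex quadratic programs with rational data can be solved exactly in polynomial time [13].
* The central-cut ellipsoid method [10, Section 3.2] takes a dimension $r$ and rational numbers $R\ge1>\varepsilon>0$. It generates rational points $w_1,\dots,w_N\in E^r$, and after each $w_j$ it must be supplied with a rational vector $h_j\ne0$. At the end the set
$$\{w\mid \|w\|\le R,\ h_j'(w-w_j)\le0,\ j=1,\dots,N\} \tag{3.1}$$
contains no ball of radius $\varepsilon$. The number $N$ and the lengths of the $w_j$ are polynomial in $r$ and the lengths of $R$ and $\varepsilon$. The work is polynomial in these quantities and the lengths of the $h_j$. For $r=1$ the method is bisection.

If $C$ is positive semidefinite, the problem is solved directly by [13]. Otherwise we compute $e$ and $t$ as in Section 2.

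Each $X_I$ is the projection of the polyhedron
$$\Big\{(x,u)\ \Big|\ x\in F_I,\ c+Cx=\sum_{i\in I}u_ia_i\Big\}.$$
The standard size estimates for rational polyhedra [17, Chapter 10] therefore provide a positive integer $D$ of length $L^{O(1)}$, computable in polynomial time, such that for every nonempty $X_I$:

(D1) $X_I$ contains a point of the cube $B=\{x\mid\|x\|_\infty\le D\}$.

(D2) The value of $Q$ on $X_I$ is a fraction with denominator at most $D$.

(D3) Each finite endpoint of the closed interval $t(X_I)$ is a fraction whose absolute value and denominator are at most $D$.

### Part A (one negative eigenvalue)

This part does not use $x_0$. It requires only that $P$ be nonempty.

**Step 1.**
Construct the family $\mathcal K$ of Lemma 3. Compute an integer $M\ge\max\{1,\gamma\}$ of polynomial length such that
$$|t(x-\tilde x)|\le M,\qquad|\nabla Q(y)'(x-\tilde x)|\le M\qquad\text{for all }x,\tilde x,y\in B .$$
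Set
$$\delta=\frac1{2D^2},\qquad\eta=\frac\delta{2M}.$$
Carry out Step 2 for every $K\in\mathcal K$, once with $e$ and once with $-e$. Then go to Step 4.

**Step 2.** (Search of a face)
Let $F=F_K\cap B$. If $F$ is empty, do nothing. If $F$ is a single point, record it.

Otherwise use linear programming to write the affine hull of $F$ as $\{\bar x+Zw\mid w\in E^r\}$, where $Z$ has rank $r$. The polytope
$$W=\{w\mid\bar x+Zw\in F\}$$
has interior points and a description of polynomial length. From the size estimates obtain an integer $R$ of polynomial length such that $W$ lies in $\{w\mid\|w\|\le R\}$ and contains a ball of radius $1/R$. Run the ellipsoid method with $\varepsilon=\eta/R$, determining each $h_j$ by Step 3.

**Step 3.** (Choice of the cut)
Let $z_j=\bar x+Zw_j$.

a) If $z_j\notin F$, take a constraint $a'x\le\beta$ of $P$ or $B$ that $z_j$ violates, and set $h_j=Z'a$.

b) If $z_j\in F$, record it. For $\sigma\ge0$ consider the convex problem
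$$\min\{(y-z_j)'H(y-z_j)\mid y\in F,\ t(y-z_j)=\sigma\}. \tag{3.2}$$
Call $\sigma$ *attainable* if (3.2) is feasible with value at most $\gamma\sigma^2$. By bisection on $[0,M+1]$, find an attainable $\sigma$ within $\eta$ of the largest one. Let $y_j$ be a corresponding solution of (3.2), and set
$$h_j=Z'\nabla Q(y_j).$$
If $h_j=0$, end this run of the ellipsoid method.

**Step 4.** (Passage to a quasi-stationary point)
Start with a recorded point $z$ of least value, and repeat the following with $I=I(z)$.

a) If there is a $d\in T_I$ with $d'Cd<0$, choose its sign so that $\nabla Q(z)'d\le0$. If there is none, look for a $d\in T_I$ with $d'Cd=0$ and $\nabla Q(z)'d<0$. If a direction of either kind is found, move $z$ along it until a new constraint becomes active.

b) If no such direction exists, $Q$ has a minimizer $x_I$ on $\{x\mid a_i'x=b_i,\ i\in I\}$. If $x_I\in P$, stop with $x^*=x_I$. Otherwise move $z$ towards $x_I$ until a new constraint becomes active.

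The vectors $\pm d$ and $x_I$ are computed by Gaussian elimination from $I$ and the problem data alone. This is possible also for directions of the second kind. For them $Cd$ is orthogonal to $T_I$, so that $\nabla Q(z)'d$ is the same for all $z\in F_I$.

### Part B (two negative eigenvalues)

Define
$$f(\theta)=\min\{Q(x)\mid x\in P,\ t(x)=\theta\},$$
with $f(\theta)=\infty$ if there is no such $x$. Feasibility is tested by linear programming. After elimination of the equation $t(x)=\theta$, this problem has one negative eigenvalue and the same groups of constraints. For rational $\theta$ it is solved by Part A.

**Step 5.**
Let $S=D+1+\lceil|t(x_0)|\rceil$. Set $\alpha=-S-1$ and $\beta=S+1$. Let $\mu$ minimize $f$ among $-S$, $t(x_0)$ and $S$.

**Step 6.**
As long as $\beta-\alpha\ge D^{-2}$, do the following. In the list
$$\alpha,\quad\tfrac12(\alpha+\mu),\quad\mu,\quad\tfrac12(\mu+\beta),\quad\beta$$
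choose one of the three inner numbers with least value of $f$ as the new $\mu$. Take its two neighbors as the new $\alpha$ and $\beta$.

**Step 7.**
The interval $(\alpha,\beta)$ now contains at most one fraction $\omega$ with denominator at most $D$. Find it, if it exists, by continued fractions [17, Chapter 6]. Set $\theta^*=\omega$ if $\omega$ exists and $f(\omega)<f(\mu)$, and $\theta^*=\mu$ otherwise. Stop with a point $x^*$ at which the minimum defining $f(\theta^*)$ is attained.

**Remark.**
The attainable numbers in Step 3b are the values of $t(y-z_j)$ on the compact convex set $F\cap(z_j+\bar\Gamma)$. They form an interval $[0,\sigma^*]$ with $\sigma^*\le M$. Hence bisection applies, and $y_j$ satisfies (2.3) with $z=z_j$. In Step 3a we have $h_j\neq0$, because $a'x$ is not constant on the affine hull of $F$.

## 4. Termination properties

We first show that the search of a face succeeds without convexity.

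**Lemma 4.**
Each execution of Step 2 takes $L^{O(1)}$ bit operations. If $x$ is maximal in $F$, this execution records a point $z$ with $Q(z)\le Q(x)+\delta$.

**Proof.**
The numbers $R$, $M$ and $\eta$ have polynomial length. There are therefore polynomially many points $z_j$, all of polynomial length. Each requires polynomially many problems (3.2) of polynomial length. This proves the first statement.

The second statement is clear if $F$ is a point. Otherwise suppose that $Q(z_j)>Q(x)+\delta$ for every recorded $z_j$. Since $\gamma\eta^2\le M\eta\le\delta$, Lemma 2 gives
$$\nabla Q(y_j)'(x-z_j)<-\delta/2$$
for each of them. As $x-z_j$ lies in the range of $Z$, we have $h_j\ne0$, and the ellipsoid method runs to its end.

Let $\hat x=x+\eta(\tilde x-x)$ with $\tilde x\in F$. Then $\hat x\in F$, so $\hat x$ satisfies the cuts made in Step 3a. It also satisfies those made in Step 3b, because
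$$\nabla Q(y_j)'(\hat x-z_j)<-\delta/2+\eta M=0 .$$
Thus the set (3.1) contains a translate of $\eta W$, and with it a ball of radius $\eta/R=\varepsilon$. This is a contradiction. ∎

**Lemma 5.**
If $C$ has exactly one negative eigenvalue, Part A terminates after $\Lambda L^{O(1)}$ bit operations with a global minimizer.

**Proof.**
A global minimizer exists and is quasi-stationary. Since $Q$ is constant on each $X_I$, it follows from (D1) that there is a global minimizer $x\in B$.

Apply Lemma 1 to $x$. It yields a sign of $e$ and a demand $(J,I(x))$ of nonnegative excess. By Lemma 3 some $K\in\mathcal K$ serves this demand. Then $x$ is maximal in $F_K\cap B$. By Lemma 4, Step 4 starts from a feasible point of value at most $Q(x)+\delta$.

In Step 4a the function $Q$ decreases to $-\infty$ along the chosen ray, so the ray must leave $P$. In Step 4b it does not increase along the segment from $z$ to $x_I$. Each move enlarges $I(z)$. After at most $m$ moves we therefore obtain a quasi-stationary point $x^*$ with
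$$Q(x)\le Q(x^*)\le Q(x)+\delta .$$
By (D2), distinct quasi-stationary values differ by at least $D^{-2}=2\delta$. Hence $Q(x^*)=Q(x)$.

It remains to bound the work. If constraint $i$ blocks a move in Step 4, the new point is
$$z+\frac{b_i-a_i'z}{a_i'd}\,d\qquad\text{or}\qquad x_I+\frac{b_i-a_i'x_I}{a_i'(z-x_I)}\,(z-x_I).$$
In homogeneous coordinates both expressions are linear maps of $z$, with coefficients of length $L^{O(1)}$ that do not depend on $z$. If the components of $z$ are kept over a common denominator, each move adds only $L^{O(1)}$ to their length. So Step 4 takes polynomial time. By Lemmas 3 and 4, the other steps take $\Lambda L^{O(1)}$ operations. ∎

**Lemma 6.**
If $C$ has exactly two negative eigenvalues, Part B terminates after $\Lambda L^{O(1)}$ bit operations with a local minimizer $x^*$ such that $Q(x^*)\le Q(x_0)$.

**Proof.**
By Lemma 5 all values of $f$ are computed exactly. We claim that throughout Part B
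$$\alpha<\mu<\beta,\qquad f(\mu)\le\min\{f(\alpha),f(\beta),Q(x_0)\}. \tag{4.1}$$

Suppose $f(S+1)<f(S)$. Then the minimum of $Q$ on $\{x\in P\mid t(x)\ge S\}$ is attained at a point $\hat x$ with $t(\hat x)>S$. This point is a local minimizer on $P$ and so belongs to some $X_I$. Since $S>D$, property (D3) shows that the interval $t(X_I)$ contains $S$. Hence $f(S)\le Q(\hat x)\le f(S+1)$, a contradiction. In the same way $f(-S)\le f(-S-1)$. Thus (4.1) holds after Step 5. Step 6 preserves it, because the new $\mu$ has the least value among all five numbers in the list.

Consider the final triple, and let $\hat x$ minimize $Q$ on the strip
$$\Sigma=\{x\in P\mid\alpha\le t(x)\le\beta\}.$$
By (4.1) we can choose $\hat x$ with $\alpha<t(\hat x)<\beta$. Again $\hat x$ is a local minimizer on $P$ and belongs to some $X_I$. If $\mu\in t(X_I)$, then $f(\mu)\le Q(\hat x)$. Otherwise the closed interval $t(X_I)$ has an endpoint on the segment from $\mu$ to $t(\hat x)$. By (D3) this endpoint is $\omega$, and $f(\omega)\le Q(\hat x)$.

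In both cases $x^*$ minimizes $Q$ on $\Sigma$. Since $\alpha<t(x^*)<\beta$, it is a local minimizer on $P$. Moreover $Q(x^*)\le f(\mu)\le Q(x_0)$.

Each pass through Step 6 at least halves $\max\{\mu-\alpha,\beta-\mu\}$. There are therefore $O(\log S+\log D)$ passes. Each pass at most doubles a common denominator of $\alpha$, $\mu$ and $\beta$. So Part A is called $L^{O(1)}$ times, on data of length $L^{O(1)}$. ∎

**Theorem.**
Let the data be rational with encoding length $L$, let $x_0\in P$, and let $Q$ be bounded below on $P$. Suppose that $C$ has at most two negative eigenvalues. Then the algorithm terminates after
$$\varphi^{m_1}\,5^{m_2/2}\,L^{O(1)}\ \le\ \varphi^mL^{O(1)}$$
bit operations with a rational point $x^*$ such that

i) $x^*$ is a local minimizer, hence a stationary point, and $Q(x^*)\le Q(x_0)$;

ii) $x^*$ is a global minimizer if $C$ has at most one negative eigenvalue.

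If the constraints are $l_i\le x_i\le u_i$ with $l_i<u_i$, $i=1,\dots,n$, the bound is $5^{n/2}L^{O(1)}$.

**Proof.**
If $C$ has no negative eigenvalue, [13] gives a global minimizer in polynomial time. The cases of one and two negative eigenvalues are Lemmas 5 and 6. Since the constraints are linear, every local minimizer satisfies the Kuhn–Tucker conditions. For a box take $m_1=0$ and $m_2=n$. ∎

**Remark.**
Suppose $C$ has one negative eigenvalue, and some global minimizer in $B$ is known to have at most $q$ active constraints. Lemma 1 permits the choice $K=J$. We may therefore replace $\mathcal K$ by the family of all sets with at most $\lfloor q/2\rfloor$ elements. Part A then needs $m^{\lfloor q/2\rfloor}L^{O(1)}$ operations, compared with $m^qL^{O(1)}$ for enumeration.

The restriction on the eigenvalues enters through (2.2). With two or more negative eigenvalues the directions of negative curvature no longer split into two convex cones, and the proof of Lemma 2 does not apply. Whether a bound $(2-\epsilon)^mL^{O(1)}$ with fixed $\epsilon>0$ holds for arbitrary $C$ is not settled here.
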